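# Flattening the Multi-Layer Convolutional Sparse Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-layer convolutional sparse coding (ML-CSC) model presents the forward pass of a $K$-layer network as a pursuit that recovers $K$ nested representations in sequence. We ask how many of these layers the pursuit needs. Let the dictionaries have a common filter length and coherence $\mu$, and let each representation have at most $s$ non-zeros per stripe, with magnitudes in $[1,R]$. We prove that one convolution followed by thresholding recovers all $K$ sign patterns if $KsR\sqrt\mu<1/2$. We construct models with $KsR\sqrt\mu=80$ on which every single layer fails, although layered thresholding succeeds. It follows that when the conditions of Papyan, Romano and Elad hold with the same parameters in every layer and $K\ge26$, two layers can replace the whole forward pass, and one in general cannot. If sparsity is relaxed to a local $\ell_1$ bound, no algorithm of any depth improves on the worst-case error of a single convolution by more than a constant factor.

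## 1. Introduction

Convolutional neural networks (CNN) alternate convolutions with pointwise nonlinearities, and much of their success is attributed to the number of times they do so. A theory of CNN is therefore expected to say what the layers are for. Papyan, Romano and Elad (2017), hereafter PRE, assume that signals are generated by a cascade of convolutional dictionaries, with a locally sparse representation at every stage. In this model the forward pass is the thresholding pursuit, applied once per dictionary, and it provably recovers every support. PRE suspected that their bounds could be tightened, and they asked for better pursuits.

Later work took two routes. The first keeps one stage per dictionary. For example, Murray and Tanner (2018) allow denser representations by randomizing signs, while retaining an error bound that grows exponentially with depth. The second passes through the product $D_1\cdots D_K$. It removes the accumulation of errors, at the price of assumptions on that product (Sulam et al., 2018; Aberdam et al., 2019). Li, Feng and Zhou (2024) build convolutional decoders along both routes. These results leave open whether incoherence of the individual dictionaries permits a shallow pursuit.

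We show that it does, and we determine the range of a single layer up to an absolute constant. Our main observation is that a $K$-layer model with coherence $\mu$ can be decoded like a one-layer model with coherence $K\sqrt\mu$. The guarantee of PRE allows sparsity of order $\mu^{-2/(K+1)}$ and noise of order $s^{-(K-1)/2}$, using $K$ layers. For a bounded dynamic range, one layer already allows sparsity of order $1/(K\sqrt\mu)$ and noise of order $1/\sqrt K$. An explicit example shows that neither the square root nor the factor $K$ in this sparsity level can be improved.

Several of our tools are borrowed.

- Writing all layers as one block system appears in Murdock et al. (2021).
- Deriving a linear estimator from a null-space inequality goes back to Smolyak (1965), and was developed for sparse recovery by Juditsky and Nemirovski (2011).
- Our iteration and its thresholds follow the analysis of learned iterative thresholding by Chen et al. (2018) and Liu et al. (2019).
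- Section 5 is a multi-layer, worst-case relative of compressed learning (Calderbank et al., 2009).

What we add is the inequality that makes these tools apply across depth, its consequences for the forward pass, and the matching example.

Section 2 recalls the model. Sections 3 and 4 construct the shallow pursuit and compare it with the forward pass, and Section 5 treats classifiers. Section 6 gives the lower bounds, and Section 7 concludes. Proofs are in the appendices.

## 2. Background

### 2.1 The ML-CSC Model

A vector in layer $i$ has $m_i$ channels at each of $N$ cyclically arranged positions. The dictionary $D_i$ is convolutional with spatial stride one and unit-norm atoms. Its atoms at position $\tau$ occupy positions $\tau,\dots,\tau+n_{i-1}-1$ of layer $i-1$. Its mutual coherence is at most $\mu_i$, and $\mu=\max_i\mu_i$.

A *stripe* of layer $i$ is a run of $2n_{i-1}-1\le N$ positions, and a *patch* is a run of $n_i$ positions, all channels included. An atom is orthogonal to every atom outside the stripe centered at it. A model signal satisfies

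$$X=\Gamma_0,\qquad \Gamma_{i-1}=D_i\Gamma_i\quad(1\le i\le K),\qquad K\ge2 .$$

We consider families of such signals in which $\Gamma_i$ has at most $s_i$ non-zeros per stripe and $p_i$ per patch, with magnitudes in $[a_i,M_i]$. Put $s=\max_i s_i$ and $M=\max_i M_i$. The parameters are *uniform* if $\mu_i=\mu$, $s_i=p_i=s$ and $[a_i,M_i]=[1,R]$ for all $i$. We observe $Y=X+E$, where every patch of $E$ has $\ell_2$ norm at most $\epsilon_0$.

For a stack $V=(V_1,\dots,V_K)$, let $\|V\|_{1,\infty}$ be the largest $\ell_1$ norm of a stripe in any layer. Thus $\Gamma=(\Gamma_1,\dots,\Gamma_K)$ has $\|\Gamma\|_{1,\infty}\le sM$.

### 2.2 Guarantees for the Forward Pass

Layered thresholding starts from $\hat\Gamma_0=Y$ and obtains $\hat\Gamma_i$ by thresholding $D_i^T\hat\Gamma_{i-1}$. Define

$$\rho_i=\epsilon_{i-1}+\mu_i(s_i-1)M_i,\qquad \epsilon_i=\sqrt{p_i}\,\rho_i .$$

Theorem 8 of PRE assumes that

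$$2\rho_i+\mu_iM_i<a_i\qquad(1\le i\le K). \tag{P}$$

It concludes that hard thresholding, with suitable thresholds, finds every support with patch error at most $\epsilon_i$. Its proof bounds the entrywise error by $\rho_i$. Their Theorem 10, on soft thresholding, adds the threshold to $\rho_i$, so its hypotheses also imply (P). Unrolling the recursion gives

$$\rho_k=\epsilon_0\Pi_{1,k}+\sum_{i=1}^k\mu_i(s_i-1)M_i\,\Pi_{i,k},\qquad \Pi_{i,k}=\prod_{l=i}^{k-1}\sqrt{p_l}. \tag{1}$$

## 3. From Molecules to Dual Filters

Can a deep coefficient be read directly from $X$? The obvious attempt is to correlate $X$ with the columns of $D_1\cdots D_K$, which PRE call molecules. This can fail however small $\mu$ is.

To see this, take $h=\mu^{-2}$ and let $D_1$ have $h+1$ atoms with pairwise inner products $\mu$. Let $u$ be the normalized all-ones vector on the last $h$ coordinates, and let $D_2$ be orthogonal with first columns $(e_1\pm u)/\sqrt2$. For $\Gamma_2=(1,1,0,\dots,0)$ we have $\Gamma_1=\sqrt2e_1$. The two active molecules respond with $1\pm\mu\sqrt h$, so one response is zero.

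Better filters come from treating all layers together. Define

$$AV=(D_1V_1,\ D_2V_2-V_1,\ \dots,\ D_KV_K-V_{K-1}),$$

so that the model reads $A\Gamma=(X,0,\dots,0)$. The matrix $A$ can be highly coherent, even if every $D_i$ is the identity. It nevertheless has a good dual. Set $\nu_0=1$, $\nu_q=\lceil q/2\rceil$ for $q\ge1$, and

$$\sigma^2=2\sum_{i=1}^K\nu_{K-i}\,\mu_i\ \le\ 2\left(1+\lfloor K^2/4\rfloor\right)\mu\ \le\ K^2\mu .$$

In this section and the next we assume $n_0\ge n_1\ge\dots\ge n_{K-1}$.

**Theorem 1 (Existence of dual filters).** *There is a convolutional operator $B$, depending only on the dictionaries, such that:*

1. *$\|BAV-V\|_\infty\le\sigma\|V\|_{1,\infty}$ for every stack $V$; and*
2. *the convolution $W^TX=B(X,0,\dots,0)$ has filters of length at most $Kn_0$ and $\ell_2$ norm at most one.*

*In particular, every model signal satisfies $\|W^TX-\Gamma\|_\infty\le K\sqrt\mu\,\|\Gamma\|_{1,\infty}$.*

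The proof is in Appendix A. Nothing is assumed about products of dictionaries, and the atoms may be dense and may cancel. Both requirements are convex in each row of $B$, so the filters can be found by convex programming.

## 4. Flat Thresholding

### 4.1 Stability of Flat Thresholding

Let $\mathcal S_\beta$ denote soft thresholding. The *flat thresholding algorithm* estimates all representations together, by

$$Z^0=0,\qquad Z^t=\mathcal S_{\beta_t}\!\left(W^TY+(I-BA)Z^{t-1}\right).$$

Each iteration is one convolutional layer with $\sum_i m_i$ channels and filters of length $O(Kn_0)$. From the second iteration on, it has a skip connection from the input.

**Theorem 2 (Stability of flat thresholding in the presence of noise).** *Let $\theta=s\sigma\le Ks\sqrt\mu$, and set*

$$e_0=M,\qquad \beta_t=\theta e_{t-1}+\sqrt K\epsilon_0,\qquad e_t=2\beta_t .$$

*Then for every $t$:*

1. *the support of $Z^t$ is contained in that of $\Gamma$;*
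2. *$\|Z^t-\Gamma\|_\infty\le e_t=(2\theta)^tM+2\sqrt K\epsilon_0\sum_{r<t}(2\theta)^r$; and*
3. *the sign pattern of $\Gamma_i$ is recovered whenever $e_t<a_i$.*

*For nonnegative representations, $\mathcal S_\beta$ may be replaced by $\mathrm{ReLU}(\cdot-\beta)$.*

The proof is in Appendix B. For magnitudes in $[1,R]$, a single layer succeeds when

$$KsR\sqrt\mu+\sqrt K\epsilon_0<\tfrac12. \tag{2}$$

Further iterations remove $R$ from the sparsity condition. If $Ks\sqrt\mu\le1/4$ and $\sqrt K\epsilon_0\le1/8$, then $\lceil\log_2R\rceil+2$ layers suffice.

### 4.2 How Many Layers Do the Guarantees Need?

Condition (P) becomes exponentially more demanding with depth, whereas $\theta$ grows only linearly. The two corollaries below exploit this gap. They are proved in Appendix C.

**Corollary 3 (Two layers replace the forward pass).** *Assume that*

a) *condition (P) holds with uniform parameters and $s\ge2$; and*

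b) *$s^{(K-3)/2}\ge4K^2$.*

*Then two iterations of flat thresholding recover the sign patterns of all $K$ representations, with entrywise error at most $8K^2s^{(3-K)/2}\rho_K$. If $s^{(K-3)/2}\ge16K^2R$, one iteration recovers them.*

Assumption b) holds for every $s\ge2$ once $K\ge26$. It also holds for $K=9$ with $s\ge7$, and for $K=5$ with $s\ge100$. The first claim places no restriction on $R$, and its error bound is exponentially smaller in $K$ than the bound $\rho_K$ of the forward pass.

When the parameters vary between layers, (P) is lenient near the deepest layer. Only those last layers have to be kept.

**Corollary 4 (Layer-dependent parameters).** *Assume (P), with all $s_i,p_i\ge2$, and let $Q=M/\min_iM_i$. If*

$$8\le k\le K-16-12\log_2s-6\log_2Q,$$

*then three iterations of flat thresholding for $D_1,\dots,D_k$ recover the sign pattern of $\Gamma_k$ with patch error at most $\epsilon_k$.*

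This is the accuracy that the analysis of PRE requires in order to continue from layer $k$. Hence their guarantee for $\Gamma_K$ is attained with $O(\log(sQ))$ layers, whatever $K$ is.

## 5. Classifiers on the Deepest Representation

PRE model classification by applying a simple classifier to $\Gamma_K$. What does a linear classifier gain from this representation? Here the filter lengths and magnitudes are arbitrary, and the relevant quantity is $\kappa=\sum_i\mu_is_i$.

**Theorem 5 (Linear classifiers on $\Gamma_K$).** *Suppose $\kappa\le1/2$. For every vector $U$ there is a vector $w$ with $\|w\|_2\le\|U\|_2$ such that every signal in the family satisfies*

$$|U^T\Gamma_K-w^TX|\le2\sqrt\kappa\,\|U\|_2\|X\|_2 .$$

**Lemma 6 (Condition (P) controls $\kappa$).** *If (P) holds, all $s_i\ge2$, and the family contains a non-zero signal, then $\kappa\le4\rho_K/a_K$.*

Both are proved in Appendix D. Suppose, then, that PRE guarantee a relative accuracy $\eta=\rho_K/a_K\le1/8$. Every linear classifier on $\Gamma_K$ with margin above $4\sqrt\eta\,\|U\|_2\|X\|_2$ makes the same decisions as a linear classifier on the raw signal.

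## 6. Where Depth Begins to Matter

For one dictionary, thresholding errs by order $\mu s$. Is the larger quantity $Ks\sqrt\mu$ an artifact of our proof? The next theorem shows that it is not.

**Theorem 7 (A deep coefficient hidden from every single layer).** *Let $K\ge3$, $s\ge14$, $R\ge3$ and $\mu=(80/(KsR))^2$. There are $K$ convolutional dictionaries with coherence at most $\mu$, a common filter length, $m_0=1$, and size polynomial in $K,s,R$. There are also model signals $X_0,X_1,\dots,X_L$ and an entry $j$ such that:*

1. *all representations are nonnegative and obey the uniform bounds $s$ and $[1,R]$;*
2. *$\Gamma_K(j)=0$ for $X_0$, and $\Gamma_K(j)\ge1$ for $X_1,\dots,X_L$;*
3. *$X_0=\frac1L\sum_{\ell=1}^LX_\ell$; and*
4. *layered hard thresholding with threshold $1/2$ recovers all supports of these signals.*

The construction is in Appendix E. A dictionary can annihilate the all-ones direction of $h$ channels at a coherence cost of $2/h$. The next dictionary can place an atom in that direction, and the coefficient of this atom has order $sR\sqrt\mu$. We repeat this over about $K/2$ layers at about $K/2$ positions. The remaining layers gather the contributions, whose squares add, into one entry.

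The theorem has four consequences.

- **Condition (2) is sharp up to a constant.** By item 3, an affine function cannot be larger at each of $X_1,\dots,X_L$ than at $X_0$. So no affine map followed by a nondecreasing activation recovers the sign of $\Gamma_K(j)$. This covers ReLU, soft and hard thresholding, with arbitrary weights and biases.

- **The error in Theorem 1 is sharp up to a constant.** By items 2 and 3, every affine estimate of $\Gamma_K(j)$ errs on one of these signals by at least $1/2=KsR\sqrt\mu/160$.

- **Two layers in Corollary 3 cannot be reduced to one.** Fix $K$ and $s$ and let $R$ grow. Then $\mu R\to0$, so (P) eventually holds with $\epsilon_0=0$, while every single layer still fails.

- **Under a local $\ell_1$ bound, depth gains at most a constant.** Average the representations of $X_1,\dots,X_L$. The result satisfies the model equations and $\|\Gamma\|_{1,\infty}\le sR$. It generates $X_0$, yet has $\Gamma_K(j)\ge1$. So *every* estimator, including layered basis pursuit, errs by at least $KsR\sqrt\mu/160$ somewhere on this class. The single convolution of Theorem 1 errs by at most $KsR\sqrt\mu$.

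The same construction shows that Theorem 5 is sharp.

**Proposition 8 (Sharpness for classifiers).** *Let $K\ge3$, $s\ge14$ and $0<\mu\le1/s$, and put $\kappa=K\mu s$. There are a model with coherence at most $\mu$ and a unit vector $U$ with the following property. For every $w$, some non-zero model signal with at most $s$ non-zeros per stripe satisfies*

$$|U^T\Gamma_K-w^TX|\ge\tfrac1{11}\sqrt\kappa\,\|X\|_2 .$$

## 7. Conclusion

We set out to find how many layers the guarantees for the forward pass require. With uniform parameters and enough depth, the answer is two. One layer suffices up to $KsR\sqrt\mu\asymp1$ and can fail beyond it. An argument for depth based on the ML-CSC model must therefore look outside the range covered by Theorem 2. Three questions remain open here.

1. For exactly sparse signals, our lower bound concerns one layer. How many layers are needed when $1/(K\sqrt\mu)\ll s\ll1/(K\mu)$?
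2. Theorem 1 assumes stride one and non-increasing filter lengths. What is the sharp bound with spatial strides?
3. Can the logarithmic number of layers kept in Corollary 4 be replaced by a constant?

## Appendix A. Existence of Dual Filters (Proof of Theorem 1)

We use the following form of the Hahn–Banach theorem.

**Lemma 9.** *On a finite-dimensional space, let $f$ be a linear functional, $L_1,\dots,L_k$ linear maps into Euclidean spaces, and $q$ a seminorm. Suppose $|f(V)|\le\sum_i\|L_iV\|_2+q(V)$ for all $V$. Then there are vectors $w_i$ with $\|w_i\|_2\le1$ such that $|f(V)-\sum_i\langle w_i,L_iV\rangle|\le q(V)$ for all $V$.*

*Proof.* The rule $(L_1V,\dots,L_kV,V)\mapsto f(V)$ defines a functional on a subspace of the product space. It is dominated by the seminorm $(y_1,\dots,y_k,V)\mapsto\sum_i\|y_i\|_2+q(V)$. Extend it to the whole product under the same domination. Its restrictions to the first $k$ factors give the $w_i$, and its restriction to the last factor is bounded by $q$. ∎

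Fix an entry $j$ of layer $k$, located at position $\tau$. Define windows

$$I_k=\{\tau\},\qquad I_{i-1}=I_i+\{0,\dots,n_{i-1}-1\}.$$

Since the filter lengths do not increase, $|I_i|\le1+(k-i)(n_{i-1}-1)$ for $i\ge1$. Hence $\nu_{k-i}$ stripes of layer $i$ cover $I_i$. Also $|I_0|\le Kn_0$.

Take any stack $V$. Put $r=AV$, $V_0=0$ and $\lambda=\|V\|_{1,\infty}$, so that $D_iV_i=V_{i-1}+r_i$. Let $x$ equal $V_i$ on $I_i$ and zero elsewhere, and let $G=D_i^TD_i$. The vector $D_ix$ is supported in $I_{i-1}$. Therefore

$$\|(D_iV_i)|_{I_{i-1}}\|_2^2\ \ge\ 2\langle D_iV_i,D_ix\rangle-\|D_ix\|_2^2\ =\ \|x\|_2^2+x^T(G-I)(2V_i-x).$$

Each row of $G-I$ is supported in one stripe and has entries of magnitude at most $\mu_i$. Moreover, $|2V_i-x|\le2|V_i|$ entrywise, and $\|x\|_1\le\nu_{k-i}\lambda$. So the last term has magnitude at most $2\nu_{k-i}\mu_i\lambda^2$. Writing $\alpha_i=\|V_i|_{I_i}\|_2$, we obtain

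$$\alpha_i^2\le\left(\alpha_{i-1}+\|r_i|_{I_{i-1}}\|_2\right)^2+2\nu_{k-i}\mu_i\lambda^2,\qquad\alpha_0=0 .$$

For nonnegative numbers, $\sqrt{(a+\sqrt b)^2+c}\le a+\sqrt{b+c}$. Induction on $i$ thus gives

$$|V_k(j)|\le\alpha_k\le\sum_{i=1}^k\|r_i|_{I_{i-1}}\|_2+\Big(2\sum_{i=1}^k\nu_{k-i}\mu_i\Big)^{1/2}\lambda\ \le\ \sum_{i=1}^k\|r_i|_{I_{i-1}}\|_2+\sigma\lambda,$$

where the last step uses that $\nu_q$ is nondecreasing.

Apply Lemma 9 with $f(V)=V_k(j)$, $L_iV=r_i|_{I_{i-1}}$ and $q(V)=\sigma\|V\|_{1,\infty}$. The vectors $w_i$ form the row of $B$ for this entry, and $w_1$ is the corresponding filter of $W$. Choose such a row for each channel of each layer at position zero, and define the others by shifting. This is valid because $A$ commutes with shifts and $\|\cdot\|_{1,\infty}$ is invariant under them. ∎

## Appendix B. Stability of Flat Thresholding (Proof of Theorem 2)

Items 1 and 2 hold for $t=0$. Assume them for $t-1$. Then $\Gamma-Z^{t-1}$ has at most $s$ non-zeros per stripe, so $\|\Gamma-Z^{t-1}\|_{1,\infty}\le se_{t-1}$.

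Since $W^TX=BA\Gamma$, the argument of the threshold equals

$$\Gamma+(BA-I)(\Gamma-Z^{t-1})+W^TE .$$

By Theorem 1, the second term has entries of magnitude at most $\theta e_{t-1}$. Each filter of $W$ has norm at most one and is covered by $K$ patches, so $\|W^TE\|_\infty\le\sqrt K\epsilon_0$. The argument is therefore within $\beta_t$ of $\Gamma$ in every entry.

Thresholding sends the entries outside the support to zero and moves the others by at most $\beta_t$. This proves items 1 and 2, and item 3 follows. If $\Gamma\ge0$, the argument is at least $-\beta_t$ in every entry, and there $\mathcal S_{\beta_t}$ agrees with $\mathrm{ReLU}(\cdot-\beta_t)$. ∎

## Appendix C. Replacing the Forward Pass (Proofs of Corollaries 3 and 4)

*Corollary 3.* Here $\rho_1=\epsilon_0+\mu(s-1)R$, and (1) and (P) give $s^{(K-1)/2}\rho_1\le\rho_K<1/2$. Since $s\le2(s-1)$,

$$\theta^2R\le2K^2s\,\mu(s-1)R\le2K^2s\rho_1<K^2s^{(3-K)/2}\le\tfrac14 .$$

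Thus $2\theta\le1$, and

$$e_2\le4\theta^2R+4\sqrt K\epsilon_0\le8K^2s\rho_1\le8K^2s^{(3-K)/2}\rho_K\le2\rho_K<1 .$$

Under the stronger assumption, $\theta^2R^2<1/16$ and $2\sqrt K\epsilon_0<\sqrt K\,s^{-(K-1)/2}<1/2$. Hence $e_1<1$. ∎

*Corollary 4.* Let $\sigma_k^2=2\sum_{i\le k}\nu_{k-i}\mu_i$. We have $\nu_q\le2^{q/2}$, $\Pi_{i,k}\ge2^{(k-i)/2}$ and $M_i\ge M/Q$. So (1) gives

$$\rho_k\ge2^{(k-1)/2}\epsilon_0+\frac{M}{2Q}\sigma_k^2 .$$

On the other hand, $2^{(K-k)/2}\rho_k\le\rho_K<M/2$. It follows that $\sigma_k^2<Q\,2^{-(K-k)/2}$, and the upper bound on $k$ yields $\sigma_k\le1/(16s^3Q)$.

Apply Theorem 2 to the first $k$ dictionaries, with $\theta=s\sigma_k\le1/4$. Since $4\sqrt k\le2^{(k-1)/2}$ for $k\ge8$,

$$e_3\le8s^3\sigma_k^3M+4\sqrt k\,\epsilon_0\le\frac{M}{2Q}\sigma_k^2+2^{(k-1)/2}\epsilon_0\le\rho_k<a_k .$$

The sign pattern of $\Gamma_k$ is thus recovered. The error has at most $p_k$ non-zeros per patch, so its patch norm is at most $\sqrt{p_k}\rho_k=\epsilon_k$. ∎

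## Appendix D. Classifiers (Proofs of Theorem 5 and Lemma 6)

*Theorem 5.* On layer $i$, define the seminorm $q_i$ by

$$q_i(x)^2=\frac{\mu_i}{n_{i-1}}\sum_{\text{stripes }S}\|x|_S\|_1^2 ,$$

where the sum has one term for each starting position. Two overlapping atoms lie together in at least $n_{i-1}$ stripes. Hence $\big|\|D_ix\|_2^2-\|x\|_2^2\big|\le q_i(x)^2$ for every $x$.

Given any $V_K$, put $V_{i-1}=D_iV_i$ and $q(V_K)=(\sum_iq_i(V_i)^2)^{1/2}$. This is a seminorm in $V_K$. Telescoping gives $\|V_K\|_2^2\le\|V_0\|_2^2+q(V_K)^2$. For a unit vector $U$, it follows that $|U^TV_K|\le\|V_0\|_2+q(V_K)$. Lemma 9 supplies $w$ with $\|w\|_2\le1$ and

$$|U^TV_K-w^TV_0|\le q(V_K)\qquad\text{for all }V_K .$$

For a signal in the family, Cauchy–Schwarz on each stripe gives $q_i(\Gamma_i)^2\le2\mu_is_i\|\Gamma_i\|_2^2$. Gershgorin's theorem on the support gives $\|\Gamma_{i-1}\|_2^2\ge(1-\mu_is_i)\|\Gamma_i\|_2^2$. Hence $\|\Gamma_i\|_2^2\le\|X\|_2^2/(1-\kappa)\le2\|X\|_2^2$, and $q(\Gamma_K)^2\le4\kappa\|X\|_2^2$. ∎

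*Lemma 6.* Take a non-zero signal. Correlating $\Gamma_l$ with the atom of the largest entry of $\Gamma_{l+1}$ gives

$$\|\Gamma_{l+1}\|_\infty\le\sqrt{p_l}\,\|\Gamma_l\|_\infty+\mu_{l+1}(s_{l+1}-1)M_{l+1}.$$

Iterating from layer $i$ and using (1), we obtain $a_K\le M_i\Pi_{i,K}+\rho_K$. As $\rho_K<a_K/2$, this gives $M_i\Pi_{i,K}\ge a_K/2$ for every $i$. Substituting in (1),

$$\rho_K\ge\frac{a_K}2\sum_i\mu_i(s_i-1)\ge\frac{a_K\kappa}4 .\qquad∎$$

## Appendix E. The Hidden Coefficient (Proofs of Theorem 7 and Proposition 8)

Set

$$P=\left\lfloor\tfrac{K-1}2\right\rfloor,\qquad b=2\left\lfloor\tfrac{s-8}6\right\rfloor,\qquad L=\lfloor P^2R^2b\rfloor,\qquad h=bL,\qquad\omega=2\sqrt2 .$$

Then $P\ge K/4$, $b\ge s/10$, $3b+8\le s$, and $2/h\le4/(PRb)^2\le\mu$.

**One site.** A *site* has $h+2$ channels. It holds a vector $z\in\mathbb R^h$, a *value* $v$ and the constant $\omega$. The last two are stored in two channels as $(\omega\pm v)/\sqrt2$.

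Let $u,u'\in\mathbb R^h$ be the normalized all-ones and alternating-sign vectors. They are orthogonal because $h$ is even. Put

$$T=I-uu^T+(\sqrt2-1)u'u'^T .$$

The matrix $T^TT=I-uu^T+u'u'^T$ has unit diagonal, and its other entries have magnitude at most $2/h$. Define

$$F_0(z,v,\omega)=(Tz,v,\omega),\qquad F_i(z,v,\omega)=\Big(Tz+\tfrac{v}{\sqrt i}\,u,\ \sqrt{1-\tfrac1i}\,v,\ \omega\Big)\quad(1\le i\le P).$$

The range of $T$ is orthogonal to $u$. So each $F_i$ has Gram matrix $\mathrm{diag}(T^TT,I_2)$, in the stored coordinates as well. It therefore has unit columns and coherence at most $2/h$.

Split the $h$ coordinates into $L$ consecutive blocks of length $b$. Let $z_\ell$ equal $R$ on block $\ell$ and zero elsewhere, and let $z_0=0$. Put $\gamma_\ell=u^Tz_\ell$, which is $Rb/\sqrt h$ for $\ell\ge1$. Since $b$ is even, $z_\ell\perp u'$, and so $Tz_\ell=z_\ell-\gamma_\ell u$. Consequently

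$$F_i(z_\ell,\sqrt i\,\gamma_\ell,\omega)=(z_\ell,\sqrt{i-1}\,\gamma_\ell,\omega),\qquad\sum_{\ell=1}^LTz_\ell=0. \tag{3}$$

**The first dictionary.** Use $P$ sites, each with its own channels, making $C=P(h+2)$ channels in all. Choose a set of $Ch$ integers in $\{0,\dots,n-2\}$ whose non-zero differences are all distinct. Such a set exists with $n=O((Ch)^2)$ (Erdős and Turán, 1941). Split it into $C$ classes of size $h$, and let $\Phi:\mathbb R^C\to\mathbb R^n$ send the standard basis vectors to the normalized indicators of the classes. Take $N=(P+2)n$.

The map $\Phi$ is an isometry. Under a non-zero shift at most one pair of the chosen integers coincides. So $\Phi x$ and a non-zero shift of $\Phi y$ have inner product at most $\|x\|_\infty\|y\|_\infty/h$ in magnitude.

The filters of $D_1$ are the columns of $\Phi\,\mathrm{diag}(F_0,\dots,F_0)$. They have unit norm, and $D_1$ has coherence at most $2/h$.

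Place site $r$ at position $(r-1)(n-1)$. In the first representation of $X_\ell$, every site holds $(z_\ell,0,\omega)$ and all other entries vanish. The second identity in (3) proves item 3.

**The other dictionaries.** All filters are padded with zeros to length $n$.

- For $1\le i\le P$, the dictionary $D_{i+1}$ applies $F_i$ to the channels of every site, at each position. By (3), every site holds $(z_\ell,\sqrt i\,\gamma_\ell,\omega)$ in layer $i+1$.

- For $1\le r<P$, the dictionary $D_{P+1+r}$ is orthogonal. Its transpose first shifts the two storage channels of site $P$ to the left by $n-1$, which brings their content to the position of site $P-r$. It then rotates the values of these two sites so that $(\sqrt r\,y,y)\mapsto(\sqrt{r+1}\,y,0)$. Everything else is fixed.

- The dictionary $D_{2P+1}$ is orthogonal. Its transpose rotates the storage channels of site $P$ into the pair $(v,\omega)$. If $K=2P+2$, let $D_K=I$.

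Let $j$ be the entry of the last layer that holds this $v$. It equals $P\gamma_\ell$. This is zero for $\ell=0$, and for $\ell\ge1$ it is

$$g=PRb/\sqrt h=\sqrt{P^2R^2b/L}\in[1,\sqrt2].$$

This proves item 2.

All values lie in $[0,\sqrt2]$, so their stored entries lie in $[1,3]$. The other non-zero entries are $R$, $\omega$ and $g$. A stripe or patch meets at most three site positions and the moving pair, so it contains at most $3(b+2)+2\le s$ non-zeros. This proves item 1.

**Layered hard thresholding.** Let $\zeta=1-1/L$. Since $L\ge P^2R^2b/2$, we have $R/L\le1/3$ and $\zeta^{P+1}\ge1-(P+1)/L\ge7/9$. For $\ell\ge1$, the vector $T^TTz_\ell=Tz_\ell$ equals $\zeta R$ on block $\ell$ and $-R/L$ elsewhere. For $\ell=0$ it vanishes.

The sites contribute to $X_\ell$ on disjoint intervals. At the position of a site, $D_1^TX_\ell$ therefore equals $(Tz_\ell,0,\omega)$ on that site's channels and zero on the others. An atom at any other position meets at most two of the intervals, so its response is at most $2R/h\le1/3$ in magnitude. Thresholding at $1/2$ leaves exactly $(\zeta z_\ell,0,\omega)$ at each site.

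Applying $F_i^T$ and thresholding, induction shows that the estimate in layer $i+1$ is $(\zeta^{i+1}z_\ell,\hat v_i,\omega)$, where

$$\sqrt i\,\hat v_i=\sqrt{i-1}\,\hat v_{i-1}+\zeta^i\gamma_\ell,\qquad\hat v_0=0 .$$

Each estimated value lies between $7/9$ of the true value and the true value. Its stored entries thus stay in $[1,3]$ and pass the threshold. The estimated values are equal across sites, so the orthogonal layers merge them exactly as they merge the true ones. For $\ell\ge1$ the final value is at least $7/9$. This proves item 4. ∎

**Proposition 8.** Repeat the construction with $\omega=0$, $R=1$ and $L=\lceil2/(\mu b)\rceil\ge2$. Then $2/\mu\le h\le3/\mu$, so the coherence and sparsity bounds still hold. Now $\sum_{\ell\ge1}X_\ell=0$ and $0<\|X_\ell\|_2^2=P\|Tz_\ell\|_2^2\le Pb$.

Let $U$ select entry $j$. For any $w$, some $\ell\ge1$ has $w^TX_\ell\le0$. For that signal,

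$$\frac{|U^T\Gamma_K-w^TX_\ell|^2}{\|X_\ell\|_2^2}\ge\frac{P^2b^2/h}{Pb}=\frac{Pb}{h}\ge\frac{K\mu s}{120}.\qquad∎$$
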